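# Learning to Commit with Signaling: Polynomial Time against Unknown, Exactly Optimizing Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stackelberg leader who does not know the follower's payoffs, and sees only his actions, may need exponentially many rounds to find a good commitment. She also holds private information, namely her realized action. *Can she trade her information for his?* We show that she can when the follower's report selects the signal he receives about that action. Followers are myopic, optimize exactly, have $B$-bit integer payoffs, and resolve ties among reports by a fixed order.

In an $M\times N$ game, $O(MN(B+\log MN))$ one-bit reports determine a follower's value of information, up to scale, in polynomial time. Against any fixed sequence of $T$ followers of at most $K$ unknown and unobserved types, a polynomial-time algorithm has regret $\tilde O(\sqrt{KNT}+KMNB)$. The benchmark is the best signaling commitment, with ties among actions counted against the leader, and the leading term is worst-case optimal up to a logarithmic factor. In nondegenerate games the regret is $\tilde O(\sqrt{KT}+KMNB)$, even if every tie in the benchmark favors the leader.

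## 1 Introduction

The value of moving first depends on knowing how the other player will react. A leader can try to learn this through repeated play, but the known results are discouraging. If she sees only best responses, finding an optimal commitment can take a number of rounds exponential in the number of actions, even against a single follower [Peng et al., 2019]. If followers of several unknown types arrive anonymously, regret can stay linear for a time exponential in the bit length of the payoffs, even in games of constant size [Bollini et al., 2026].

These bounds treat the information asymmetry as one-sided. Li and Zhu [2022] stress that it is double-sided, because the follower cannot see the action drawn from the leader's mixed strategy. In their signaling Bayesian Stackelberg game (`sigBSG`), the follower submits a report that determines what he is told about this action. They ask whose advantage is greater. Their leader, however, knows the payoff matrix of every type, even in their online model. This leaves a more basic question: *Can a leader who knows no follower payoffs use her hidden action to learn, efficiently, to play as well as one who knows them all?*

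We answer this question affirmatively for myopic, exactly optimizing followers with $B$-bit payoffs and a fixed order for ties among reports. The leader uses no payments, and her action never depends on the current report. Our contributions are three-fold.

1) One binary choice between signals can test exponentially many beliefs at once. This gives a polynomial-time procedure that recovers a follower's value of information, up to scale, from $O(MN(B+\log MN))$ one-bit reports (Theorem 1).

2) Our main result, Theorem 2, is a polynomial-time algorithm for any fixed sequence of followers of $K$ unknown, unobserved types. Its regret is $\tilde O(\sqrt{KNT}+KMNB)$ against the best commitment under pessimistic action ties, and Theorem 3 matches the leading term up to a logarithmic factor. In nondegenerate games the regret is $\tilde O(\sqrt{KT}+KMNB)$ against the optimistic benchmark. Up to logarithms, this is the rate previously obtained with known payoffs plus the number of bits in the payoff matrices.

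3) Our algorithms use signals of polynomial length and exponentially small incentives. With polynomially many possible reports, both features are necessary (Proposition 1). For a single follower whose actions can all be induced with a margin, longer reports make polynomially small incentives sufficient (Proposition 2).

## 2 A Running Example

A leading firm secretly develops one of three products. A start-up can imitate one product or become the firm's supplier. The leader earns 1 if he supplies and 0 otherwise. She knows the imitation payoffs in Table 1. She suspects that supplying suits some pair of products, but does not know which pair, or whether there is one.

**Table 1.** Payoffs of a start-up whose supply option suits products 1 and 2.

| | imitate 1 | imitate 2 | imitate 3 | supply |
|---|---|---|---|---|
| product 1 | 10 | 0 | 0 | 6 |
| product 2 | 0 | 10 | 0 | 6 |
| product 3 | 0 | 0 | 10 | −6 |

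This start-up supplies only near the belief $(\frac12,\frac12,0)$, and the regions belonging to different pairs are disjoint. A leader who only watches actions must try them one by one.

Suppose instead that she randomizes uniformly and offers two signals. The first names, at random, a product that she did not choose. The second reveals her product with probability $11/40$ and otherwise says nothing. The second signal is worth $5\frac16$ to the follower, whether or not he has a useful supply option. The first is worth $5$ without such an option and $5\frac13$ with one, whichever pair it suits. His choice therefore tests all three pairs at once.

With $M$ products, the same kind of choice can test all $\binom{M}{M/2}$ subsets of half the products. Three difficulties remain in general. The leader starts with no known payoffs and no list of candidate beliefs. Successive answers may come from different types. Finally, two types whose columns are permutations of each other make identical reports but act differently.

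### 2.1 Related Works

**Signaling Commitment.** Signaling with type reports was studied by Xu et al. [2016] for Stackelberg games and by Castiglioni et al. [2022] for persuasion. The polytope in Section 5.2 is their linear program, written for loss functions. Bernasconi et al. [2023] obtain regret $\sqrt{KT}$ in polynomial time for persuasion with type reports. Like Li and Zhu [2022], they assume that the payoffs of all types are known.

**Learning to Commit.** Learning from best responses goes back to Letchford et al. [2009]. The general bound of Bacchiocchi et al. [2024a] contains the term $\binom{M+N}{M}$, and exponential dependence persists for a sender who signals without taking reports [Bacchiocchi et al., 2024b]. For unknown types, Bollini et al. [2026] obtain $\tilde O(\sqrt T)$ regret when types are i.i.d. and revealed after each round, with exponential dependence on $M$. We avoid these barriers by using the report stage of the `sigBSG`.

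Han et al. [2024] showed that menus speed up learning. Their follower chooses the leader's strategy itself. Their general results concern one persistent follower and assume either a known type set or an oracle that supplies a strategy inducing each action.

**Preferences over Information.** Whitmeyer [2024] shows that every finite decision problem has a finite collection of ranked experiments that identifies its best-response regions. He certifies that the value function is affine on a region by one comparison involving all of its vertices. This is the closest precursor of Lemma 1. His collection is built from the true decision problem, whereas we must find suitable comparisons efficiently without knowing it. The resulting test acts as an equivalence query in the sense of Angluin [1988].

## 3 Signaling with Unknown Follower Types

We write $\Delta_M$ for the probability simplex, $e_i$ for the unit vectors, and $\mathbf 1$ for their sum.

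### 3.1 The Model

The leader has $M\ge2$ actions and the follower has $N\ge2$. The leader's payoff matrix $L\in[0,1]^{M\times N}$ is rational. There is a set $\Theta$ of at most $K$ types, with payoffs $F^\theta\in\{0,\dots,2^B-1\}^{M\times N}$. The leader knows $L,K,B$ and the horizon $T$, and nothing else about $\Theta$.

An *experiment with mean* $x\in\Delta_M$ is a finite family $\pi=(y_s)_s$ of vectors in $\mathbb R^M_+$ with sum $x$. Here $y_s(i)$ is the probability that the leader plays $i$ and sends $s$. A *mixture* of experiments is the union of their families, scaled by the mixing weights, so the signal discloses which component was drawn. A *signaling commitment* $\sigma$ is an ordered menu of experiments with a common mean.

An arbitrary sequence $\theta_1,\dots,\theta_T\in\Theta$ is fixed in advance. Round $t$ has four stages.

1. The leader announces a commitment, with mean $x$.
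2. The follower reports the menu item that maximizes his expected payoff in this round, taking the first in case of a tie.
3. The leader draws $i_t\sim x$ independently of the report and sends a signal from the reported experiment.
4. The follower plays a best response $j_t$, breaking ties by an arbitrary rule that depends on his type and posterior.

The leader sees the report and $j_t$, but not $\theta_t$. The tie rule in stage 2 is the one Li and Zhu use. They identify reports with types and signals with actions, which presupposes known payoffs, so we allow other finite sets. An experiment with exponentially many signals is announced as a polynomial-time sampling procedure. We assume exact sampling with rational probabilities.

For a type $F$, define
$$R_{ij}=\max_{j'}F_{ij'}-F_{ij},\qquad Z=\min_j\sum_iR_{ij}.$$
The type is *active* if $Z>0$. Otherwise he has a weakly dominant action and is *passive*. The *column* of action $j$ is $r_j=R_{\cdot j}/Z$ for an active type and $r_j=R_{\cdot j}$ for a passive one. His *loss function* is
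$$g(y)=\min_j\langle r_j,y\rangle\quad(y\in\mathbb R^M_+),\qquad g(\pi)=\sum_sg(y_s).$$
His payoff from $\pi$ is $\sum_ix_i\max_jF_{ij}-Zg(\pi)$, so his report minimizes $g$ over the menu.

The function $g$ is concave, positively homogeneous and nondecreasing, and hence superadditive. It vanishes at each $e_i$. Active types have $g(\mathbf 1)=1$ and passive types have $g\equiv0$. In particular, $0\le g(y)\le\|y\|_\infty$ and $0\le g(\pi)\le1$.

The *pieces* of $g$ are its gradients at points of differentiability in the open orthant. Every piece is a column, and $g(y)$ is the minimum of $\langle r,y\rangle$ over pieces $r$. If $y>0$ and only one piece $r$ attains $g(y)$, then $g$ is differentiable at $y$, so every best response at $y$ has column $r$.

### 3.2 The Solution Concept

Let $\underline V(\sigma,\theta)$ be the leader's expected payoff when type $\theta$ reports as above and breaks action ties against her. Let $\overline V(\sigma,\theta)$ be her payoff when he breaks all ties, in both reports and actions, in her favor. Define
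$$\underline{\operatorname{Reg}}(T)=\sup_\sigma\sum_{t}\underline V(\sigma,\theta_t)-\mathbb E\sum_tL(i_t,j_t),$$
and define $\overline{\operatorname{Reg}}(T)$ likewise with $\overline V$. The supremum ranges over all commitments, including plain mixed strategies and menus designed with full knowledge of $\Theta$.

**Definition 1.** The set $\Theta$ is *nondegenerate* if:

1. for each type, every action that is a best response to some belief is the unique best response to some belief;
2. distinct active types have distinct loss functions.

Only Corollary 1 and Theorem 2(b) assume nondegeneracy.

## 4 Characterizing the Follower from One-Bit Reports

For $b\in[0,1]^M$, define the *erasure experiment* $E(b)$ as follows. The leader plays uniformly. After playing $i$, she stays silent with probability $b_i$ and reveals $i$ otherwise. Revealing signals cause no loss, so $g(E(b))=g(b)/M$.

A *question* is a finitely supported random pair $(b,z)\in[0,2]^M\times[-2,2]$. It defines a menu of two items, both of which draw and disclose $(b,z)$. The first item, "no", then runs $E(\frac{z+2}{4}\mathbf 1)$. The second, "yes", runs the equal mixture of $E(b/2)$ and $E(\mathbf 1)$. For an active type,
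$$g(\text{no})-g(\text{yes})=\frac{\mathbb E[z-g(b)]}{4M}.\tag{1}$$
He therefore answers "yes" exactly when $\mathbb E\,g(b)<\mathbb E\,z$. We call $|\mathbb E[z-g(b)]|$ the *margin*. The leader only samples $(b,z)$ and never has to compute these expectations.

Fix an active type, and set
$$H=M2^B,\qquad W=(M+1)!\,H^{M+1},\qquad m=M+N+1.$$
Each column is an integer vector with entries in $[0,H)$, divided by the common integer $Z\le H$. Suppose the leader knows a set $\mathcal A$ of pieces, possibly empty. Consider the polyhedron
$$P=\{(b,z):\ b\in\Delta_M,\ z\le2,\ z\le\langle r,b\rangle\text{ for all }r\in\mathcal A\},$$
which has dimension $M$ and at most $m$ inequalities. Call $(b,z)\in P$ *bad* if $z>g(b)$. Since $g\le1$ on $\Delta_M$, there is a bad point exactly when $\mathcal A$ misses a piece.

At any vertex some upper bound on $z$ is tight, so $g(b)\le z\le2$. By Cramer's rule, the coordinates of a vertex have a common denominator at most $W$. Hence
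$$z-g(b)\ge\frac1{HW}\ \text{ at bad vertices},\qquad z=g(b)\ \text{ at all other vertices}.\tag{2}$$

**Lemma 1.** *Given at most $m$ nonempty faces of $P$, one question decides whether any of them contains a bad point. It can be sampled in polynomial time and has margin at least $\tau=1/(2mH^{M+2}W)$. Moreover, a face containing a bad point contains a bad vertex.*

*Proof.* Draw one of the faces, a vector $u\in\{0,\dots,H-1\}^M$ and an integer $d\in\{1,\dots,H\}$, uniformly and independently. By linear programming, find a vertex $(b,z)$ of that face maximizing $z-\langle u,b\rangle/d$. One exists because the face is pointed and the objective is bounded above. Ask the question $(b,z-\tau)$.

If no face contains a bad point, then $\mathbb E[z-g(b)]=0$ by (2). The answer is "no", with margin $\tau$.

Otherwise, let $(b',z')$ be a bad point of one of the faces, and let the column $r$ attain $g(b')$. With probability at least $1/(mH^{M+1})$, that face is drawn and $u/d=r$. In that event,
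$$z-g(b)\ge z-\langle r,b\rangle\ge z'-\langle r,b'\rangle>0,$$
so the sampled vertex is bad. By (2), $\mathbb E[z-g(b)]\ge2\tau$. The answer is "yes", with margin at least $\tau$. ∎

**Lemma 2.** *Given a bad vertex, $O(M\log H)$ questions and polynomial time suffice to find a piece outside $\mathcal A$. All their margins are at least $2^{-\mathrm{poly}(M,B)}$.*

*Proof Sketch.* Perturb the vertex one coordinate at a time, by rapidly decreasing amounts. A single new piece attains $g$ at all the resulting points, so successive differences of $g$ give its coordinates. Each is a short fraction and can be found by bisection. Details of this and the later sketches are in the appendix. ∎

**Theorem 1.** *A deterministic algorithm, running in time polynomial in $M,N,B$, finds all pieces of the follower's loss function with at most*
$$D=O\big(MN(B+\log MN)\big)$$
*questions. Every question it asks an active type has margin at least a known $\kappa=2^{-\mathrm{poly}(M,N,B)}\le1$.*

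*Proof.* First ask $(b,z)=(0,1)$. Active types answer "yes" with margin 1, and passive types answer "no" by the tie rule. After "no", output the single piece $0$.

Otherwise start with $\mathcal A=\emptyset$. Test $P$ using Lemma 1, and stop if it has no bad point.

Suppose a face $\Phi$ contains a bad point and is not a vertex. It contains a bad vertex, at which some inequality is tight that is not tight on all of $\Phi$. Thus one of the at most $m$ nonempty proper faces obtained by tightening a single inequality contains a bad point. Bisecting this list with Lemma 1 finds such a face in $\lceil\log_2m\rceil$ questions.

The dimension drops each time, so at most $M$ descents from $P$ reach a bad vertex. Add the piece given by Lemma 2 and repeat. There are at most $N$ pieces, and each costs $O(M\log m+M\log H)$ questions. ∎

The follower can also answer in polynomial time. Each question either evaluates $g$ at one point or asks for a bad point in given faces, which takes at most $mN$ linear programs.

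For large $B$ and $M\ge3$, the number of questions is optimal up to a constant among algorithms that use only the answers. Suppose $2^B>(N-1)^2$. Set $R_{1j}=(j-1)^2$, $R_{2j}=(N-j)^2$ and $R_{i1}=0$ for $i\ge3$, leaving the other entries free. Column $j$ is uniquely optimal near $(N-j,j-1,0,\dots,0)$, so distinct matrices give distinct loss functions. Distinguishing them takes $(M-2)(N-1)B$ bits.

**Corollary 1.** *Against a single nondegenerate type, the leader can compute an exact strong Stackelberg strategy in polynomial time, using at most $D+N$ rounds with reports of at most one bit.*

*Proof.* By nondegeneracy, pieces correspond bijectively to the actions that are ever best responses. For each piece, play without signaling a full-support strategy at which it is the only minimizer, and observe the action. All best-response regions are now known. Maximize $L$ over each, as in Conitzer and Sandholm [2006]. ∎

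## 5 Online Ignorant Learning with Unknown Types

### 5.1 Questioning Anonymous Followers

The algorithm of Theorem 1 is adaptive, and the leader cannot tell whether two followers have the same type. She therefore has each follower repeat his type's earlier answers and add one more. The incentives must prevent him from lying early to obtain more attractive questions later.

View the algorithm as a binary decision tree. A *partial tree* is a finite initial part of it, containing the root question, in which every internal node has both children.

**Lemma 3.** *Every partial tree has a menu with mean $\mathbf 1/M$, and one item per leaf, in which each type reports the leaf reached by his true answers.*

*Proof.* Let $w=\kappa/(16M)$. The item for a leaf runs, with probability $w^d$, the experiment given by the $d$-th answer on its path. With the remaining probability it runs $E(0)$, which has zero loss. List the root's "no" leaf first, so that passive types report it.

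Consider an active type and a leaf whose path first departs from his own at question $d$. The earlier questions contribute equal losses. By (1), the wrong answer costs him at least $w^d\kappa/(4M)$. The later questions on his own path cost at most $\sum_{d'>d}w^{d'}\le w^d\kappa/(8M)$. He strictly prefers his own leaf. ∎

Acting on one randomly selected answer is the usual random incentive device [Azrieli et al., 2018]. The decreasing weights make it valid for adaptive questions.

### 5.2 Strictly Incentive-Compatible Commitments

A *class* consists of the types sharing a loss function. Suppose the leader has found distinct loss functions $g_1\equiv0,g_2,\dots,g_n$, with piece sets $\mathcal A_k$. She offers class $k$ an experiment $C^k=(C^k_r)_{r\in\mathcal A_k}$ whose signals name pieces, since she may not know the corresponding actions.

Let $\mathcal Q_n$ be the set of arrays $C=(C^1,\dots,C^n)$ of such experiments that have a common mean and satisfy
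$$\sum_{r\in\mathcal A_k}\langle r,C^k_r\rangle\le g_k(C^l)\qquad\text{for all }k,l\le n.\tag{3}$$
For $l=k$, this says that each signal names an optimal piece. One auxiliary variable for each term $g_k(C^l_r)$ gives a linear description of polynomial size.

Call $C\in\mathcal Q_n$ *strict* if:

1. inequality (3) is strict whenever $k\ge2$ and $l\ne k$;
2. every $C^k_r$ is strictly positive, and $r$ is the only piece of $g_k$ attaining $g_k(C^k_r)$.

**Lemma 4.** *A strict point $\bar C\in\mathcal Q_n$ exists and can be computed in polynomial time. For all $C\in\mathcal Q_n$ and $\epsilon\in(0,1]$, the point $(1-\epsilon)C+\epsilon\bar C$ is strict.*

*Proof Sketch.* Any two classes disagree on some question. Give each class its preferred answer to a random such question, as in the separating lotteries of Abreu and Matsushima [1992]. Add a signal for each piece, and then merge signals by optimal piece. ∎

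### 5.3 The Learning Algorithm

Set $\zeta=1/((2N+2)T)$, $\epsilon=\zeta/4$ and $\Lambda=(K+1)\ln(MN)$, and fix a step size $\eta>0$. The leader maintains a partial tree and a list of classes. Initially the tree consists of the root and its children, and the class $g_1\equiv0$ is attached to the "no" leaf. Round $t$ proceeds as follows.

1. Let $C_t$ minimize, over the current $\mathcal Q_n$,
$$J_t(C)=\eta\sum_{t'<t}\langle\hat\ell_{t'},C\rangle+\sum_{k,r,i}C^k_r(i)\ln\big(MN\,C^k_r(i)\big).$$
Compute $C'\in\mathcal Q_n$ with $J_t(C')\le J_t(C_t)+\epsilon^2/2$, and put $\tilde C=(1-\epsilon)C'+\epsilon\bar C$.
2. Offer one item for each pair (leaf, $k$), in lexicographic order. It mixes that leaf's experiment from Lemma 3, with weight $\epsilon$, and $\tilde C^k$, with weight $1-\epsilon$.
3. If no class is attached to the reported leaf, call this a *discovery round* and set $\hat\ell_t=0$. Continue the algorithm of Theorem 1 from that leaf. If it asks a question, expand the leaf. If it stops, add its output to the list and attach it to the leaf.
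4. Otherwise, let $k_t$ be the attached class, and form the estimate $\hat\ell_t$ described next.

In step 4, let $j_t(r)$ be the action the current follower would take after signal $r$ of $\tilde C^{k_t}$. Let $\ell_t$ be the array with entry $1-L(i,j_t(r))$ at $(k_t,r,i)$, and zero in other classes. Sending $r$ reveals all entries at $(k_t,r)$. This happens with probability $p_r=(1-\epsilon)\|\tilde C^{k_t}_r\|_1$.

**Estimator (a).** If $r$ is sent, divide the revealed entries by $\hat p_r=\zeta\lceil1+p_r/\zeta\rceil$. Set all other entries to zero. This is a rounded form of implicit exploration [Kocák et al., 2014].

**Estimator (b), for nondegenerate games.** For an active class, $j_t(r)$ depends only on $(k_t,r)$. Use the entries of $\ell_t$ revealed in earlier executions of step 4, and zero for the rest. For the passive class use $\hat\ell_t=\ell_t$, which is known because the follower plays his strictly dominant action after every signal.

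**Theorem 2.** *In the model of Section 3, the algorithm runs in time polynomial in $M,N,K,B,T$ and the size of $L$. Its menus have at most $(K+1)(KD+1)$ items. For every type set and every type sequence:*

*(a) With estimator (a) and $\eta=\sqrt{2\Lambda/(NT)}$,*
$$\underline{\operatorname{Reg}}(T)\le\sqrt{2(K+1)NT\ln(MN)}+K(D+1)+1.$$

*(b) If $\Theta$ is nondegenerate, then with estimator (b) and $\eta=\sqrt{2\Lambda/T}$,*
$$\overline{\operatorname{Reg}}(T)\le\sqrt{2(K+1)T\ln(MN)}+K(D+N+1)+1.$$

*Proof Sketch.* The follower chooses the two parts of his report separately. By Lemma 3, each class causes at most $D+1$ discovery rounds. In every other round, Lemma 4 makes him take his own experiment and follow it. Every benchmark commitment yields a point of the final polytope, and adding a class can only increase the minimum of $J_t$. The analysis of follow-the-regularized-leader therefore applies although the polytope changes. ∎

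The factor $\sqrt N$ in (a) comes from types that share a loss function. It cannot be removed.

**Theorem 3.** *Let $k\ge1$ and $n\ge2$, and let $T\ge kn$ be a multiple of $k$. Set $K=2k$, $N=2n+1$ and $M=kn$. For every algorithm, whatever its menus and running time, there is an instance with $B=O(\log K)$ on which*
$$\underline{\operatorname{Reg}}(T)\ge\tfrac1{24}\sqrt{knT}=\Omega(\sqrt{KNT}).$$
*This holds even if the actual followers break action ties in the leader's favor.*

*Proof Sketch.* Each class has two types, who use different actions for the same piece. No menu separates them, and each class poses an $n$-armed bandit problem. ∎

### 5.4 The Role of Exact Optimization

In this subsection, follower payoffs lie in $[0,1]$. A type has *gap* $\gamma$ if each action beats all others by at least $\gamma$ at some belief. The first proposition uses a hidden-region construction in the manner of Peng et al. [2019] and Bacchiocchi et al. [2024b].

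**Proposition 1.** *For even $M\ge4$, there is a family of single-type games with $N=M+1$, $O(\log M)$-bit payoffs, gap $1/M^2$ and Stackelberg value 1, with the following property. For any algorithm, on some game in the family, the probability of earning anything in $T$ rounds is at most $T(1+\Gamma)/\binom M{M/2}$, where:*

1. *$\Gamma=0$ if every menu has one item;*
2. *$\Gamma=q$ if every menu has at most $q$ signals in total;*
3. *$\Gamma=q/\xi$ if every menu has at most $q$ items and the follower may choose adversarially among reports within $\xi$ of optimal.*

Case 1 and Corollary 1 show that one bit of reporting shortens learning exponentially. Case 3 leaves open the use of longer reports, and these suffice for a single type.

**Proposition 2.** *Let $\varepsilon,\gamma\in(0,1)$ be given, and let a single type have real payoffs and gap $\gamma$. There is $\xi=(\varepsilon\gamma/MN)^{O(1)}$ for which the following holds whenever his reports and actions are within $\xi$ of optimal. Using reports of polynomial length, $O(MN\log\frac{MN}{\varepsilon\gamma})$ rounds and polynomial time, the leader finds, with probability at least $1-\varepsilon$, a mixed strategy that guarantees her the strong Stackelberg value minus $\varepsilon$.*

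## 6 Conclusion

The leader's hidden action gives her something that followers value, and their choices among signals reveal how they value it. For myopic, exactly optimizing followers with finite-precision payoffs, this removes both the exponential cost of learning a commitment and the obstacle posed by anonymous types. In nondegenerate games, her ignorance of the payoffs adds to the known regret bound only their description length, up to logarithmic factors. Our result for approximate optimization covers a single type, and extending it to a population remains open.

## Appendix: Full Proofs

We use three standard polynomial-time procedures [Grötschel et al., 1988]:

- finding an optimal vertex of a linear program;
- finding the closest fraction with bounded denominator;
- minimizing an efficiently evaluable bounded convex function over a rational polytope, to a prescribed additive accuracy, with a feasible rational output.

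### Proof of Lemma 2

Let $(b^0,z)$ be the bad vertex, and let $r^*$ be the lexicographically smallest column attaining $g(b^0)$. Since $\langle r^*,b^0\rangle<z$, we have $r^*\notin\mathcal A$. Put $\delta=1/(4HW)$ and $b^k=b^{k-1}+\delta^ke_k$ for $k=1,\dots,M$. For any column $r\ne r^*$,
$$Z\langle r-r^*,b^k\rangle=a_0+\sum_{l=1}^ka_l\delta^l,$$
where $a_0$ is zero or at least $1/W$, and $a_l=Z(r_l-r_l^*)$ is an integer with $|a_l|<H$.

By the choice of $r^*$, the first nonzero coefficient $a_l$ among $a_0,\dots,a_M$ is positive, and so at least $1/W$. The later terms total at most $2H\delta^{l+1}=\delta^l/(2W)$ in absolute value. The displayed expression is therefore nonnegative for every $k$ and positive for $k=M$. Since $b^M>0$, the column $r^*$ is a piece, and
$$g(b^k)=g(b^{k-1})+\delta^kr^*_k.\tag{4}$$

A fraction in $[0,Y]$ with denominator at most $Q$ can be found as follows. Choose $a$ with $Q^2<2^a\le2Q^2$, and bisect over thresholds $v\in[0,Y]$ that are odd multiples of $2^{-a-1}$. Each threshold differs from the fraction by at least $1/(4Q^3)$. After $O(\log(QY))$ comparisons, the remaining interval is shorter than $Q^{-2}$ and contains only one such fraction.

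Find $g(b^0)$ using the questions $(b^0,v)$, with $Y=1$ and $Q=HW$. Then find $r_1^*,\dots,r_M^*$ in order, using (4) and the questions $(b^k,\,g(b^{k-1})+\delta^kv)$, with $Y=Q=H$. These pairs lie in the permitted range. Their number is $O(\log(HW)+M\log H)=O(M\log H)$, and all margins are at least $\delta^M/(4H^3W^3)$. ∎

### Proof of Lemma 4

For each pair of active classes, choose $b\in[0,1]^M$ at which their loss functions differ, and form the question $(b,z)$ with $z$ midway between the two values. Include also the question $(0,1)$. For each piece $r$ of each $g_k$, choose $b_{k,r}\in(0,1]^M$ at which $r$ is the only minimizing piece.

Let $\pi^k$ be the uniform mixture of class $k$'s chosen items in all these questions and of all the experiments $E(b_{l,r})$. Class $k$ weakly prefers each component of $\pi^k$ to the corresponding component of $\pi^l$. If $k\ge2$ and $l\ne k$, one of these preferences is strict. Hence $g_k(\pi^k)<g_k(\pi^l)$.

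Assign each signal of $\pi^k$ to a minimizing piece of $g_k$, and let $\bar C^k_r$ be the sum of the signals assigned to $r$. The left side of (3) then equals $g_k(\pi^k)$. By superadditivity, $g_k(\bar C^l)\ge g_k(\pi^l)$. This proves (3) and the first strictness condition. The second holds because $r$ is optimal for every summand of $\bar C^k_r$, and one summand is a positive multiple of $b_{k,r}$.

All the slacks involved are concave and nonnegative on $\mathcal Q_n$, which gives the claim about convex combinations. Maximizing the smallest slack is a linear program, so a strict point can be computed. ∎

### Proof of Theorem 2

**Reports.** All items have the same mean. The loss of item (leaf, $k$) is a term depending only on the leaf plus a term depending only on $k$. An active follower therefore reports his true leaf by Lemma 3. If his class is listed, he reports it by Lemma 4. A passive follower reports the first item, which is his true leaf and class.

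Answers depend only on the loss function, so each class follows one path, of length at most $D$, and is listed at most once. There are at most $K(D+1)$ discovery rounds, $KD+1$ leaves and $K+1$ classes. This gives the menu size and, with the procedures listed above, the running time.

The discovery rounds and the final list depend only on the type sequence. Each discovery round adds at most 1 to the regret. Below, sums over $t$ omit these rounds.

**The benchmark.** Fix a commitment $\sigma$. In case (a), all types in class $k$ make the same report under $\sigma$. Merge the signals of that experiment by minimizing piece to obtain $C^{*k}$. Optimality of the reports and superadditivity show that $C^*$ belongs to the final polytope.

By strictness of $\tilde C$, the action $j_t(r)$ has column $r$. It is therefore a best response of $\theta_t$ to every signal merged into $C^{*k_t}_r$. Hence, for every realization of play,
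$$\langle\ell_t,C^*\rangle\le1-\underline V(\sigma,\theta_t).\tag{5}$$

In case (b), each active class is a single type. Use the optimal report and actions that the leader prefers, and merge signals by action. By nondegeneracy, each such action is the only action of some piece. Against a passive type, her payoff depends only on the mean. Thus $C^*$ is again feasible, and (5) holds with $\overline V$.

**The regularized leader.** Each block $C^k$ is a probability vector with at most $MN$ entries, so its entropy term in $J_t$ lies in $[0,\ln(MN)]$. Since $\mathcal Q_n$ contains a positive point, $C_t$ is positive. First-order optimality gives
$$J_t(C)\ge J_t(C_t)+\sum_k\mathrm{KL}(C^k\,\|\,C^k_t)\qquad(C\in\mathcal Q_n).\tag{6}$$
For probability vectors $p,p_0$ and any $f\ge0$,
$$\langle f,p\rangle+\mathrm{KL}(p\,\|\,p_0)\ge-\ln\langle e^{-f},p_0\rangle\ge\langle f,p_0\rangle-\tfrac12\langle f^2,p_0\rangle.$$
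Write $J_t^*=J_t(C_t)$. Applying these inequalities to block $k_t$, with $f=\eta\hat\ell_t$, gives
$$J^*_{t+1}\ge J^*_t+\eta\langle\hat\ell_t,C_t\rangle-\tfrac{\eta^2}2\langle\hat\ell_t^2,C_t\rangle.$$

In a discovery round, $J^*_{t+1}\ge J^*_t$. Indeed, deleting a new block preserves feasibility and removes only a nonnegative entropy term. Also, $J_1^*\ge0$ and $J_{T+1}^*\le\eta\sum_t\langle\hat\ell_t,C^*\rangle+\Lambda$. Therefore
$$\sum_t\langle\hat\ell_t,C_t-C^*\rangle\le\frac\Lambda\eta+\frac\eta2\sum_t\langle\hat\ell_t^2,C_t\rangle.\tag{7}$$

By (6) and Pinsker's inequality, each block of $C'$ is within $\epsilon$ of the corresponding block of $C_t$ in $\ell_1$. Consequently,
$$\|(1-\epsilon)\tilde C^k-C^k_t\|_1\le4\epsilon=\zeta.\tag{8}$$
Writing $\mathbb E_t$ for expectation given the past, we obtain
$$\mathbb E_t[1-L(i_t,j_t)]\le\langle\ell_t,C_t\rangle+2\zeta.\tag{9}$$
Let $\nu_r=\|(C_t)^{k_t}_r\|_1$.

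**Case (a).** We have $p_r+\zeta\le\hat p_r\le p_r+2\zeta$, and so $\nu_r\le\hat p_r$ by (8). It follows that $\mathbb E_t\hat\ell_t\le\ell_t$ entrywise, and
$$\langle\ell_t-\mathbb E_t\hat\ell_t,C_t\rangle\le\sum_r\nu_r\frac{\hat p_r-p_r}{\hat p_r}\le2N\zeta,\qquad
\mathbb E_t\langle\hat\ell_t^2,C_t\rangle\le\sum_r\frac{\nu_rp_r}{\hat p_r^2}\le N.$$
Take expectations in (7), and use (5) and (9). The regret outside discovery rounds is at most
$$\Lambda/\eta+\eta NT/2+(2N+2)\zeta T=\sqrt{2\Lambda NT}+1.$$

**Case (b).** Here $0\le\hat\ell_t\le\ell_t$ and $\langle\hat\ell_t^2,C_t\rangle\le1$. By (8), $\langle\ell_t-\hat\ell_t,C_t\rangle$ is at most $\zeta$ plus the conditional probability that a pair $(k,r)$ with $k\ge2$ is revealed for the first time. There are at most $KN$ such pairs. By (5), (7) and (9), the regret outside discovery rounds is at most
$$\Lambda/\eta+\eta T/2+KN+3\zeta T\le\sqrt{2\Lambda T}+KN+1.$$

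Adding the discovery rounds and taking the supremum over $\sigma$ proves both bounds. ∎

### Proof of Theorem 3

The leader's actions are the pairs $(c,a)$ with $1\le c\le k$ and $1\le a\le n$. The follower can exit or play $(a,v)$ with $v\in\{0,1\}$. The leader earns $v$, or 0 after exit. Draw $a^*_1,\dots,a^*_k$ independently and uniformly from $\{1,\dots,n\}$.

The types are the pairs $(c,u)$ with $u\in\{0,1\}$. For this type, call $(a,v)$ *usable* if $v=u\oplus\mathbb I[a=a_c^*]$. His payoffs, before adding the constant $3k$, are:

- $0$ for exit, and $-3k$ for an unusable action;
- for a usable action $(a,v)$: $k$ against $(c,a)$, $-2k$ against $(c,a')$ with $a'\ne a$, and $-1$ otherwise.

The payoffs of two different usable actions have a negative sum in every row. At any posterior, therefore, at most one usable action is as good as exit. Call its index $a$ the *pulled arm*, and take $a=1$ if there is none.

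Let each $c$ appear in $T_0=T/k$ predetermined rounds. Draw the bits $u_t$ independently with mean $\frac12-\delta$, where $\delta=\frac1{12}\sqrt{n/T_0}\le\frac1{12}$.

The loss function depends only on $c$. Given the past, the report, signal and pulled arm are thus independent of $u_t$ and $a^*$. With ties resolved for the leader, and for exit when she is indifferent, the follower's action is a function of these, of $c$, and of
$$v_t=u_t\oplus\mathbb I[\text{pulled arm}=a_c^*].$$
The leader earns at most $v_t$. This bit has mean $\frac12+\delta$ on arm $a_c^*$ and $\frac12-\delta$ on the others. We may reveal it to her.

Now apply the argument of Auer et al. [2002]. Fix $c$ and the other coordinates of $a^*$. Let $n_a$ count the pulls of arm $a$ in class $c$. Let $\mathbb P_a$ be the law of the observations when $a^*_c=a$, and let $\mathbb P_0$ be the law when all arms of class $c$ have mean $\frac12-\delta$.

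The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le16\delta^2\,\mathbb E_0n_a$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_a\mathbb E_an_a\le\frac{T_0}n+T_0\sqrt{8\delta^2T_0/n}\le\frac34T_0.$$
The leader's expected total payoff is thus at most $(\frac12+\frac\delta2)T$.

Consider the uniform distribution on the actions $(c,a_c^*)$, without signaling. The usable action with index $a^*_c$ pays each type $1/k>0$ and is his unique best response. This commitment earns $(\frac12+\delta)T$ in expectation. The average regret is at least $\delta T/2=\sqrt{knT}/24$, so some realization of $a^*$ and $(u_t)$ attains the bound. ∎

### Proof of Proposition 1

Index the games by sets $S$ of $M/2$ leader actions. Follower action $j\le M$ pays $\mathbb I[i=j]$. An extra action $*$ pays $\frac2M(1+\frac1M)$ for $i\in S$ and $-1$ otherwise. The leader earns 1 if $*$ is played and 0 otherwise.

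Action $*$ wins by $2/M^2$ at the uniform belief on $S$, and action $j$ wins by at least $3/8$ at $e_j$. Rescaling payoffs from $[-1,1]$ to $[0,1]$ gives gap $1/M^2$.

Let $X_S$ be the set of beliefs at which $*$ is a best response. Every $b\in X_S$ satisfies $\max_ib_i\le\frac2M(1+\frac1M)$. Since $\max_ib_i\ge\frac2Mb(S)$, it also satisfies $b(S^c)\le2/M^2$. A belief in $X_S\cap X_{S'}$ with $S\ne S'$ would give
$$1-\frac4{M^2}\le b(S\cap S')\le\Big(1-\frac2M\Big)\Big(1+\frac1M\Big),$$
which is false for $M\ge4$. The sets $X_S$ are therefore disjoint.

Run the algorithm against a reference follower who lacks $*$. Call $S$ *exposed* in a round if the realized posterior lies in $X_S$. In case 2, also call it exposed if any signal in the menu has its posterior there. In case 3, also call it exposed if some item gives $X_S$ probability above $\xi$. By disjointness, at most $1+\Gamma$ sets are exposed per round.

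Adding $*$ never lowers the value of an item, and raises it by at most the probability of $X_S$. Until $S$ is exposed, the follower of game $S$ can therefore behave exactly like the reference follower, and the leader earns nothing. Averaging over $S$ proves the bound. ∎

### Proof of Proposition 2

The gap implies $\gamma\le Z\le M$. Hence columns have entries in $[0,1/\gamma]$, and each column is smaller than all others by at least $\alpha=\gamma/M$ at some belief. Set
$$\delta=\frac{\varepsilon\alpha}8,\qquad\rho=\frac{\alpha^2}8,\qquad h=\frac{\varepsilon\rho}{2N^3},\qquad\xi'=\frac{\delta h}4,\qquad\xi=\frac{\alpha\xi'}4.$$
By (1), any question with margin above $\xi'$ is answered correctly. Bisection therefore evaluates $g$ at any point of $[0,2]^M$ within $2\xi'$, in $O(\log(1/\xi'))$ rounds. Moving a point by at most $\rho$ per coordinate changes its inner product with any column by at most $\alpha/8$.

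**Finding a new column.** Suppose some, but not all, columns have nonnegative estimates accurate to $\delta$ per coordinate. Let $g_0$ be the lower envelope of these columns and $\hat g$ that of their estimates, both capped at 2. Then $|\hat g-g_0|\le\delta$ on $\Delta_M$.

Offer one item for each belief $b$ whose coordinates are multiples of $1/\lceil1/\rho\rceil$. The item is the equal mixture of $E(b/2)$ and $E((1-\hat g(b)/2)\mathbf 1)$, and its loss is $(2+g(b)-\hat g(b))/(4M)$. The follower thus maximizes $\hat g-g$ over the grid, to within $\xi'$.

A missing column makes $g_0-g\ge\alpha$ at some belief, and hence at least $3\alpha/4$ at a grid point. The reported belief therefore satisfies
$$g_0(b)-g(b)\ge\tfrac34\alpha-2\delta-\xi'>\tfrac14\alpha.$$

Obtain $b'$ by adding to each coordinate of $b$ an independent uniform multiple of $h$ in $[0,\rho]$. Inner products with known columns do not decrease, and $g$ increases by at most $\alpha/8$. Every minimizing column at $b'$ is therefore new.

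For columns $r\ne r'$, condition on all coordinates except one maximizing $|r_i-r_i'|$. This shows that
$$\mathbb P\big(|\langle r-r',b'\rangle|\le h\|r-r'\|_\infty\big)\le3h/\rho.$$
If none of these events occurs, one column attains $g$ at $b'$ and at every $b'+he_i$. Difference quotients, truncated at zero, estimate it within $4\xi'/h=\delta$. Thus $N$ iterations find all columns, with failure probability at most $N\binom N2\cdot3h/\rho\le\varepsilon$.

**Committing.** For each estimate, consider the polytope of beliefs at which it is smaller than every other estimate by $3\delta$. There the true action wins by at least $Z\delta>\xi$, so the follower plays it.

Take any belief at which this action is a best response, and mix in, with weight $\varepsilon$, a belief witnessing its gap. Its column now wins by at least $\varepsilon\alpha=8\delta$, so the mixture lies in the polytope. The leader's payoff falls by at most $\varepsilon$.

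In particular, each polytope is nonempty, and one round identifies its action. Maximizing $L$ over the $N$ polytopes gives the required strategy. ∎

## References

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 1992.

D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Y. Azrieli, C. Chambers, and P. Healy. Incentives in experiments: a theoretical analysis. *Journal of Political Economy*, 2018.

F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, and N. Gatti. The sample complexity of Stackelberg games. arXiv:2405.06977, 2024a.

F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, and N. Gatti. Online Bayesian persuasion without a clue. arXiv:2411.06141, 2024b.

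M. Bernasconi, M. Castiglioni, A. Celli, A. Marchesi, F. Trovò, and N. Gatti. Optimal rates and efficient algorithms for online Bayesian persuasion. arXiv:2303.01296, 2023.

M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, and A. Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026.

M. Castiglioni, A. Marchesi, and N. Gatti. Bayesian persuasion meets mechanism design: going beyond intractability with type reporting. arXiv:2202.00605, 2022.

V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Han, M. Albert, and H. Xu. Learning in online principal-agent interactions: the power of menus. *AAAI*, 2024. arXiv:2312.09869.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

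J. Letchford, V. Conitzer, and K. Munagala. Learning and approximating the optimal strategy to commit to. *SAGT*, 2009.

T. Li and Q. Zhu. Commitment with signaling under double-sided information asymmetry. arXiv:2212.11446, 2022.

B. Peng, W. Shen, P. Tang, and S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.

M. Whitmeyer. Can one hear the shape of a decision problem? arXiv:2403.06344, 2024.

H. Xu, R. Freeman, V. Conitzer, S. Dughmi, and M. Tambe. Signaling in Bayesian Stackelberg games. *AAMAS*, 2016.
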